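# POLYNOMIAL ORACLE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

Let $p$ be a polynomial of degree at most $m$ in the mean of a Gaussian vector with identity covariance. We ask how closely a statistic can match, in mean squared error, an oracle that chooses between zero and the unbiased estimate of $p$, when a fraction $\delta=e^{-L}$ of the variance is added to the oracle's risk. The best factor is known to be asymptotic to $2L$ for a linear functional, and also for the non-centrality parameter of $\chi^2_d$ when $\delta=1/(2d)$. We show that these two answers begin two different sequences. For fixed $m$ and $\delta\to0$, the worst factor over all dimensions and all polynomials is asymptotic to $(2L)^m/m!$. Over non-negative polynomials, with $m$ even, it is asymptotic to
$$\frac{4}{m\cdot m!}\Big(\frac{4m-8}{4m-5}\Big)^{m-2}(2L)^{m-1}.$$
A weighted chi-square with two suitably chosen weights of opposite sign already costs $2L^2$.

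*AMS subject classifications:* 62C20, 62F10, 60E15.

*Keywords and phrases:* Ideal risk, thresholding, non-central chi-square, Gaussian chaos, non-negative polynomials.

## 1 Introduction

This paper determines how far the logarithmic oracle inequality for thresholding extends beyond linear functionals and squared length. Donoho and Johnstone (1994) showed that a normal mean can be estimated within a factor of about $2\log d$ of the ideal keep-or-kill risk, increased by $1/d$. Johnstone (2001a) found the same factor for the non-centrality parameter of $\chi^2_d$ and proved it sharp. He extended the upper bound, with a larger constant, to positive weights of comparable size (see also Johnstone, 2001b). Every polynomial functional has an unbiased estimate, and hence an ideal risk, so one may wonder whether the factor is universal.

It is not, and we find the exact worst case in each degree. Section 2 gives two upper bounds, neither depending on the dimension. A form of soft thresholding attains $(1+o(1))(2L)^m/m!$ for every polynomial of degree at most $m$. For even $m$, non-negativity saves one power of $L$, and a more delicate rule attains the constant in the abstract. The Gaussian shift is the case $m=1$ of the first bound. The chi-square problem is the case $m=2$ of the second.

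Section 3 shows that no estimator improves on either leading constant. For $m\ge4$, the extremal non-negative polynomial couples a single Gaussian coordinate to a chi-square with many degrees of freedom.

Section 4 evaluates the factor for some fixed polynomials. For example, it is asymptotic to $\frac43L^2$ for $\theta_1^2-\theta_2$. Section 5 treats signed weights, and shows that the non-negative constant is strictly smaller when the dimension is held fixed. The longer proofs are in the Appendix, together with a self-normalized inequality for Gaussian quadratic forms, Lemma 6.1.

Work on quadratic functionals has concentrated on squared length under smoothness or sparsity assumptions; see Efromovich and Low (1996), Laurent and Massart (2000), Cai and Low (2006), Klemelä (2006) and Collier, Comminges and Tsybakov (2017). Drton and Xiao (2016) study Wald tests at singular zeros of a polynomial. We know of no earlier determination of the oracle factor for indefinite quadratic forms or for higher degrees.

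## 2 Estimating a polynomial in a Gaussian mean

We observe $Y\sim N_n(\theta,I)$ and wish to estimate $p(\theta)$, where $p$ is a non-constant real polynomial of degree at most $m$. The unbiased estimate is $U(Y)$, where $U=e^{-\Delta/2}p$ is obtained by replacing monomials with Hermite polynomials. Write $\sigma^2(\theta)>0$ for its variance.

An oracle choosing between $0$ and $U$ has risk $\min\{p^2(\theta),\sigma^2(\theta)\}$. For $\delta=e^{-L}$ with $L\ge1$, define
$$\mathcal R_\delta(\theta)=\delta\sigma^2(\theta)+\min\{p^2(\theta),\sigma^2(\theta)\},\qquad 
\Lambda(p,\delta)=\inf_{\hat p}\sup_{\theta}\frac{E_\theta(\hat p-p(\theta))^2}{\mathcal R_\delta(\theta)}. \tag{1}$$
For $p(\theta)=\theta_1$ and $\delta=1/d$, this is the Donoho–Johnstone benchmark. For $p=\xi=|\theta|^2$, $n=d$ and $\delta=1/(2d)$, we have $\delta\sigma^2=1+2\xi/d$. Then $\mathcal R_\delta$ agrees with Johnstone's benchmark $1+\min\{\xi^2,\sigma^2\}$ to within a factor $1+1/d$.

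A *form* is a homogeneous polynomial. For $q=\sum q_\alpha x^\alpha$, put
$$\|q\|^2=\sum_\alpha\alpha!\,q_\alpha^2,\qquad \|q\|_\infty=\sup_{|x|\le1}|q(x)|.$$
Let $q_{k,y}$ be the part of degree $k$ of $h\mapsto q(y+h)$. The leading form $p_m=p_{m,y}=U_{m,y}$ does not depend on $y$. The variance and its plug-in analogue are
$$\sigma^2(\theta)=\sum_{k=1}^m\|p_{k,\theta}\|^2,\qquad \Gamma^2(y):=\sum_{k=1}^m\|U_{k,y}\|^2. \tag{2}$$
Standard facts about these quantities are listed in Section 6.1. Throughout, $C$ denotes a constant that depends only on $m$ and may change from line to line.

The values of $U$ on a ball form an interval, $I_\lambda(y)=\{U(y+h):|h|\le\lambda\}$. Let $\hat p_\lambda(y)$ be the point of $I_\lambda(y)$ nearest to zero. When $p(\theta)=\theta_1$, this is soft thresholding at $\lambda$.

**Theorem 2.1** *There is a constant $a_m\ge1$ such that, for all $n$, $p$, $\theta$ and $\lambda\ge a_m$, the risk $r(\theta,\lambda)=E_\theta(\hat p_\lambda-p(\theta))^2$ satisfies*
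$$r(\theta,\lambda)^{1/2}\le\|p_m\|_\infty\lambda^m+C\sigma(\theta)\lambda^{m-1}, \tag{3}$$
$$r(\theta,\lambda)\le2p^2(\theta)+C\sigma^2(\theta)e^{-(\lambda-a_m)^2/2}. \tag{4}$$

**Proof** We combine isoperimetry with a Taylor expansion, as in the tail bounds for Gaussian chaos of Borell (1984) and Arcones and Giné (1993). Expansion at $Y$ gives
$$|\hat p_\lambda-U(Y)|\le\|p_m\|_\infty\lambda^m+C\,\Gamma(Y)\lambda^{m-1}.$$
Since $E\Gamma^2\le C\sigma^2$, this proves (3).

Put $X=U(Y)-p(\theta)$. Hypercontractivity gives $EX^4\le9^m\sigma^4$, so Hölder's inequality yields $EX_+=EX_-\ge3^{-m}\sigma/2$. By Cauchy–Schwarz, each of the events $\{X\ge0\}$ and $\{X\le0\}$ has probability at least $9^{-m}/4$. Write this number as $\Phi(-a)$.

If $Y$ is within distance $\lambda$ of both sets, then $p(\theta)\in I_\lambda(Y)$. Set $a_m=a+2$ and $x=\lambda-a\ge2$. Gaussian isoperimetry shows that the event $\mathcal E=\{p(\theta)\notin I_\lambda(Y)\}$ has probability at most $e^{-x^2/2}$.

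Projection on an interval is a contraction, so $|\hat p_\lambda-p(\theta)|\le|p(\theta)|+|X|1_{\mathcal E}$. Hölder's inequality and hypercontractivity, with moment of order $x^2$, give
$$EX^21_{\mathcal E}\le x^{2m}\sigma^2e^{1-x^2/2}\le C\sigma^2e^{-(x-2)^2/2}.$$
This proves (4). ∎

### 2.1 Oracle Inequalities

Use (4) when $p^2<\sigma^2$. Otherwise use (3) and the bound $\|p_m\|_\infty\le\sigma(\theta)/\sqrt{m!}$. This gives the first oracle inequality.

**Corollary 2.1** *With $\lambda=\sqrt{2L}+a_m$, for all $n$, $p$ and $\theta$,*
$$r(\theta,\lambda)\le\Big\{\frac{(2L)^m}{m!}+CL^{m-1/2}\Big\}\mathcal R_\delta(\theta).$$

For even $m\ge2$, with the convention $0^0=1$, define
$$\alpha_*=\frac{4m-8}{4m-5},\qquad \kappa_m=\frac{4\alpha_*^{\,m-2}}{m\cdot m!}. \tag{5}$$
Thus $\kappa_2=1$ and $\kappa_4=8/363$.

**Theorem 2.2** *Let $m\ge2$ be even and $\epsilon>0$. There is $\delta_0=\delta_0(m,\epsilon)>0$ with the following property. For $\delta\le\delta_0$, every $n$, and every non-constant polynomial $p\ge0$ on $\mathbb R^n$ of degree at most $m$, there is an open set $R$ such that*
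$$E_\theta\big(U(Y)1_R(Y)-p(\theta)\big)^2\le(\kappa_m+\epsilon)(2L)^{m-1}\,\mathcal R_\delta(\theta)\qquad\text{for all }\theta.$$

The saving of one power of $L$ has a simple explanation. A zero $\theta_0$ of a non-negative polynomial is also a critical point. With $h=\theta_0-\theta$, Euler's identity gives
$$0=mp(\theta_0)-h\cdot\nabla p(\theta_0)=mp(\theta)+\sum_{k=1}^{m-1}(m-k)\,p_{k,\theta}(h),$$
and the leading form has dropped out. In high dimension, however, $\nabla U$ is not negligible at a typical observation from $\theta_0$. Its contribution must be evaluated exactly to obtain $\kappa_m$.

### 2.2 The rule for non-negative polynomials

The following construction is designed to identify the constant; we make no claim that it is easy to compute. Fix $\eta>0$, sufficiently small in terms of $m$, and put $\tau=\eta^{12}$. The letter $K$ denotes constants depending only on $m$ and $\eta$.

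We first separate the influential directions, in the spirit of regularity decompositions of Gaussian polynomials (De and Servedio, 2014). The quadratic form $v\mapsto\|\partial_vp_m\|^2$ has trace $m\|p_m\|^2$. Let $V$ be spanned by its eigenvectors with eigenvalue above $\tau\|p_m\|^2$, and let $H=V^\perp$. Then
$$\dim V\le m/\tau,\qquad \|\partial_vp_m\|\le\sqrt\tau\,\|p_m\|\,|v|\quad(v\in H). \tag{6}$$

Superscripts such as $x^H$ denote orthogonal projections. For a form $q$, let $q^{(j)}$ be its part of degree $j$ in $x^H$. These parts are orthogonal for $\|\cdot\|$. Put
$$H_0=\{z\in H:\ \partial_zp_m^{(1)}=0\}.$$
For $z\in H$, the derivative $\partial_zp_m^{(1)}$ is a form of degree $m-1$ on $V$. Hence $\dim H_0^\perp\le K$.

Write $S_y=U_{m-1,y}=p_{m-1,y}$ and $F_y=S_y-S_y^{(1)}$. Note that
$$S_{y+z}=S_y+\partial_zp_m. \tag{7}$$

Consider a triple $(y,s,F)$, where $y\in\mathbb R^n$, $s>0$, and $F$ is a form of degree $m-1$ with $F^{(1)}=0$. Call it a *witness at level $t$* if
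$$U(y)>ts,\qquad \|p_m\|\le s,\qquad \Gamma(y)<K_0s, \tag{8}$$
$$\|F_y-F\|_\infty<\eta s, \tag{9}$$
$$M:=\Big(\|F\|^2+\tfrac13\|S_y^{(1)}\|^2+\tfrac13\|p_m^{(2)}\|^2\Big)^{1/2}<(1+\eta)s. \tag{10}$$
Here $s$ plays the role of a plausible standard deviation. Let $R$ consist of all points $y+z$, where $y$ belongs to a witness, $z\perp H_0$ and $|z|\le K_0$. This set is a union of open sets.

The next two lemmas are proved in the Appendix.

**Lemma 2.1** *One can choose $K_0=K_0(m,\eta)\ge1$ so that, whenever $t\ge1$ and $p(\theta)\ge(t+K_0)\sigma(\theta)$,*
$$p^2(\theta)P_\theta(R^c)\le t^2\sigma^2(\theta).$$

**Lemma 2.2** *There are $C_0,C_1$, depending only on $m$, with the following property. Let $p\ge0$, $\lambda\ge K$ and $t=(\sqrt{\kappa_m}+C_0\eta)\lambda^{m-1}$. If $p(\theta)\le\eta^2\sigma(\theta)$, then*
$$P_\theta(R)\le\exp\{-(1-C_1\eta)\lambda^2/2\}.$$

**Proof of Theorem 2.2** Take $\lambda^2=2L(1+\eta)/(1-C_1\eta)$, and $t$ as in Lemma 2.2. The risk equals
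$$p^2P_\theta(R^c)+E_\theta(U-p)^21_R.$$
The first term is at most $(t+K_0)^2\min\{p^2,\sigma^2\}$. This is immediate if $p<(t+K_0)\sigma$, and follows from Lemma 2.1 otherwise.

If $p>\eta^2\sigma$, the second term is at most $\sigma^2\le\eta^{-4}\min\{p^2,\sigma^2\}$. If $p\le\eta^2\sigma$, Hölder's inequality, hypercontractivity and Lemma 2.2 bound it by
$$K\sigma^2P_\theta(R)^{1/(1+\eta)}\le K\delta\sigma^2.$$
The ratio of risk to $\mathcal R_\delta$ is therefore at most $(t+K_0)^2+K$. Choose $\eta$ small and then $L$ large. ∎

## 3 Lower Bounds

We now show that both oracle inequalities have the best leading constant. The tool is a truncated likelihood ratio bound, of the kind used by Lepskii (1991) and related to the constrained risk inequality of Brown and Low (1996). In all lower bound constructions below,
$$\lambda=\sqrt{2L}-L^{1/4}.$$

**Lemma 3.1** *For each $\delta$, let $p$ be a polynomial with a zero $\theta_0$. Let $\pi$ be a prior on whose support $p=\mu$ and $\sigma=\bar\sigma$ are constant. Put $P_\pi=\int P_\theta\,\pi(d\theta)$ and $W=dP_\pi/dP_{\theta_0}$. Suppose that, as $\delta\to0$,*
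$$\log W\le\lambda^2/2+O_P(\lambda)\ \text{ under }P_\pi,\qquad \sigma(\theta_0)\le C\lambda^m\bar\sigma. \tag{11}$$
*Then $\Lambda(p,\delta)\ge(1+o(1))\,\mu^2/\bar\sigma^2$.*

**Proof** Put $T=\exp(L-L^{3/4})$ and $\mathcal A=\{W\le T\}$. Since $\lambda^2/2=L-\sqrt2L^{3/4}+O(\lambda)$, we have $P_\pi(\mathcal A)\to1$. If $\hat p$ has risk at most $\Lambda\mathcal R_\delta$ everywhere, then
$$|\mu|P_\pi(\mathcal A)^{1/2}\le\{E_\pi(\hat p-\mu)^2\}^{1/2}+\{TE_{\theta_0}\hat p^2\}^{1/2}\le\sqrt\Lambda\,\big\{\sqrt{1+\delta}\,\bar\sigma+\sqrt{T\delta}\,\sigma(\theta_0)\big\}.$$
The last term in braces is $o(\bar\sigma)$, because $T\delta=\exp(-L^{3/4})$. ∎

If $\pi$ is a point mass at distance $\lambda$ from $\theta_0$, then $\log W\sim N(\lambda^2/2,\lambda^2)$ under $P_\pi$. The first condition in (11) then holds.

**Proposition 3.1** *Fix $m\ge1$. With the supremum over all dimensions and all non-constant polynomials of degree at most $m$,*
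$$\sup_p\Lambda(p,\delta)\sim\frac{(2L)^m}{m!}\qquad(\delta\to0).$$

**Proof** Corollary 2.1 gives the upper bound. For the lower bound, take $p(x)=x^m-\lambda^m$ on $\mathbb R$, with $\theta_0=\lambda$ and $\pi$ the point mass at $0$. Then $\mu^2=\lambda^{2m}$ and $\bar\sigma^2=m!$. ∎

**Proposition 3.2** *Fix an even $m\ge2$. With the supremum over all dimensions and all non-constant, non-negative polynomials of degree at most $m$,*
$$\sup_{p\ge0}\Lambda(p,\delta)\sim\kappa_m(2L)^{m-1}\qquad(\delta\to0).$$

**Proof** Theorem 2.2 gives the upper bound. For the lower bound, let $d\ge L^2$ and write $\theta=(x,v)\in\mathbb R\times\mathbb R^d$. Put
$$\lambda_1=\sqrt{\alpha_*}\,\lambda,\qquad\lambda_2=\sqrt{1-\alpha_*}\,\lambda,\qquad\rho^2=\lambda_2\sqrt{2/d}.$$
Take $\theta_0=(\lambda_1,0)$. Under $\pi$, set $x=0$ and let the $v_i=\pm\rho$ have independent fair signs, as is customary in signal detection. Then $|v|^2/\sqrt{2d}=\lambda_2$.

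*The likelihood ratio.* Under $P_\pi$, $\log W$ is the sum of a $N(\lambda_1^2/2,\lambda_1^2)$ variable and
$$\sum_{i=1}^d\{\log\cosh(\rho Y_i)-\rho^2/2\},$$
where $Y_1,\dots,Y_d$ are the observations of $v$. They are i.i.d., with $EY_i^2=1+\rho^2$, $EY_i^4\ge3$ and bounded sixth moment.

Since $\log\cosh u\le u^2/2-u^4/12+Cu^6$, the sum has mean at most
$$d\rho^4/4+Cd\rho^6=\lambda_2^2/2+O(\lambda).$$
Since $0\le\log\cosh u\le u^2/2$, its variance is $O(d\rho^4)=O(\lambda^2)$. This proves the first condition in (11).

*The polynomial.* For $m=2$, take $p=|v|^2/\sqrt{2d}$, which is the example of Johnstone (2001a). Then $\mu=\lambda$, $\sigma(\theta_0)=1$ and $\bar\sigma\to1$.

For $m\ge4$, take
$$p(x,v)=f(x)+b\,x^{m-2}\frac{|v|^2}{\sqrt{2d}},\qquad f(x)=cx^m-ax^{m-1}-b\lambda_2x^{m-2}+\mu, \tag{12}$$
where
$$a=\frac{\lambda_1^{m-1}}{(m-1)!\,\lambda^{m-1}},\qquad b=\frac{2\lambda_2\lambda_1^{m-2}}{(m-2)!\,\lambda^{m-1}}$$
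are positive constants. Choose $c$ and $\mu$ so that $f'(\lambda_1)=f(\lambda_1)=0$. Explicitly,
$$c=\frac{(m-1)a\lambda_1+(m-2)b\lambda_2}{m\lambda_1^2}=O(1/\lambda),\qquad m\mu=a\lambda_1^{m-1}+2b\lambda_2\lambda_1^{m-2}.$$

The function $f'(x)/x^{m-3}$ is a quadratic with positive leading coefficient and negative constant term. Hence $\lambda_1$ minimizes $f$ on $[0,\infty)$. Also $f(-x)\ge f(x)$ for $x\ge0$. Therefore $p\ge0$ and $p(\theta_0)=0$.

At a point $(0,v)$ in the support of $\pi$, the terms in $x^{m-2}$ alone cancel:
$$p(x,v+k)=\mu+cx^m-ax^{m-1}+b\,x^{m-2}\,\frac{2v\cdot k+|k|^2}{\sqrt{2d}}.$$
By (2),
$$\bar\sigma^2=m!\,c^2+(m-1)!\,a^2+(m-2)!\,b^2(1+2\rho^2)\to J,$$
where
$$J=\frac{\alpha_*^{m-1}+4(m-1)\alpha_*^{m-2}(1-\alpha_*)}{(m-1)!}=m^2\kappa_m.$$
Moreover $m\mu=J\lambda^{m-1}$ and $\sigma(\theta_0)\le C\lambda^m$. Thus $\mu^2/\bar\sigma^2\sim\kappa_m\lambda^{2m-2}$, and Lemma 3.1 applies. ∎

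## 4 Illustration: departure from a polynomial relation

The examples of Section 3 vary with $\delta$. The power $L^m$ also occurs for fixed functionals, such as the amount by which one mean differs from a given form in the others.

**Theorem 4.1** *Let $q\ne0$ be a fixed form of degree $m\ge2$ on $\mathbb R^k$, and let $p(\theta,\vartheta)=q(\theta)-\vartheta$ on $\mathbb R^{k+1}$. As $\delta\to0$,*
$$\Lambda(p,\delta)\sim\frac{\|q\|_\infty^2}{1+\|q\|^2}\,(2L)^m,$$
*and the estimator of Corollary 2.1 attains this factor asymptotically.*

**Proof** By (2), $\sigma^2\ge1+\|q\|^2$ everywhere, with equality when $\theta=0$. So (3) and (4) give the upper bound.

Choose a unit vector $v$ with $|q(v)|=\|q\|_\infty$. Apply Lemma 3.1 to the zero $(\lambda v,q(\lambda v))$ and the point mass at $(0,q(\lambda v))$. There $\mu^2=\|q\|_\infty^2\lambda^{2m}$ and $\bar\sigma^2=1+\|q\|^2$. ∎

The factor is thus asymptotic to $\frac43L^2$ for $\theta_1^2-\theta_2$, and to $\frac12L^2$ for $\theta_1\theta_2-\theta_3$.

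## 5 Remarks on weighted chi-square and on dimension

Johnstone (2001a, Section 5) considers $\sum\alpha_k\theta_k^2$ with $1\le\alpha_k\le\bar\alpha$. For the benchmark (1), the essential part of this assumption is positivity. Positive weights are covered by the case $m=2$ of Theorem 2.2, whereas a single negative weight can produce the worst factor possible in degree two.

**Proposition 5.1** *Let $p_\epsilon=\theta_1^2-\epsilon\theta_2^2$. As $\delta\to0$, uniformly in $0<\epsilon\le1$,*
$$\Lambda(p_\epsilon,\delta)\ge(1+o(1))\,\frac{2L^2}{1+\epsilon^2+4\epsilon L}.$$
*In particular, $\Lambda(p_\epsilon,\delta)\sim2L^2$ if $\epsilon L\to0$.*

**Proof** For any choice of $\epsilon=\epsilon(\delta)$, apply Lemma 3.1 with $\theta_0=(\lambda,\lambda/\sqrt\epsilon)$ and the point mass at $(0,\lambda/\sqrt\epsilon)$. Here $\mu=-\lambda^2$ and $\bar\sigma^2=2+2\epsilon^2+4\epsilon\lambda^2$. Corollary 2.1 supplies the matching upper bound. ∎

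The chi-square component of (12) is not an artefact of the construction. In any fixed dimension, the constant is smaller by the factor $4\alpha_*^{m-2}>1.88$.

**Proposition 5.2** *Fix $n\ge1$ and an even $m\ge2$. With the supremum over non-constant, non-negative polynomials on $\mathbb R^n$ of degree at most $m$,*
$$\sup_{p\ge0}\Lambda(p,\delta)\sim\frac{(2L)^{m-1}}{m\cdot m!}\qquad(\delta\to0).$$

The proof is at the end of the Appendix.

## 6 Appendix

### 6.1 Gaussian polynomials

The norm $\|\cdot\|$ is invariant under orthogonal changes of variable. For a form $q$ of degree $k\le m$, direct calculation and Cauchy–Schwarz give
$$\sum_i\|\partial_iq\|^2=k\|q\|^2,\qquad\|q\|_\infty\le\frac{\|q\|}{\sqrt{k!}},\qquad\|\nabla^2q(h)\|_{HS}\le C\|q\||h|^{k-2}. \tag{13}$$
Similarly, for $w\in V$, the form $v\mapsto q^{(j)}(w+v)$ on $H$ satisfies
$$\|q^{(j)}(w+\cdot)\|\le\|q^{(j)}\|\,\frac{|w|^{k-j}}{\sqrt{(k-j)!}}. \tag{14}$$
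Taylor's formula and (13) yield
$$\|U_{k,y+h}-U_{k,y}\|\le C\sum_{j>k}\|U_{j,y}\|\,|h|^{j-k}. \tag{15}$$

In terms of Hermite polynomials, $U(\theta+z)=\sum_\alpha\partial^\alpha p(\theta)\mathrm{He}_\alpha(z)/\alpha!$. Their orthogonality gives (2), as well as
$$E_\theta\|U_{k,Y}-p_{k,\theta}\|^2=\sum_{j>k}\binom jk\|p_{j,\theta}\|^2, \tag{16}$$
$$E_\theta|\nabla U(Y)-\nabla p(\theta)-\nabla^2p(\theta)(Y-\theta)|^2=\sum_{j\ge3}j\|p_{j,\theta}\|^2. \tag{17}$$

We also use the following facts about a standard Gaussian vector $Z$; see Ledoux and Talagrand (1991) and Janson (1997).

* *Hypercontractivity.* If $X$ is a polynomial in $Z$ of degree at most $m$, then $(E|X|^r)^{1/r}\le(r-1)^{m/2}(EX^2)^{1/2}$ for $r\ge2$. With (16) and Minkowski's inequality, this gives $E_\theta\Gamma^4(Y)\le C\sigma^4(\theta)$.
* *Isoperimetry.* If $P(Z\in D)\ge\Phi(-a)$, then $P(\operatorname{dist}(Z,D)>r)\le1-\Phi(r-a)$.
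* *Dual Sudakov inequality.* For a seminorm $N$, the Euclidean unit ball can be covered by at most $\exp\{C(EN(Z)/\rho)^2\}$ balls of $N$-radius $\rho$.

### 6.2 A self-normalized bound for quadratic forms

The next inequality mixes an observed and an expected quadratic variation, as does a martingale inequality of Delyon (2009).

**Lemma 6.1** *Let $Z$ be standard Gaussian, $c$ a vector and $B$ a symmetric matrix. Put*
$$Q(x)=c\cdot x+x^TBx-\operatorname{tr}B,\qquad\Sigma^2(x)=\tfrac43|c+Bx|^2+\tfrac23\|B\|_{HS}^2.$$
*Then, for $\ell\ge0$ and $\nu>0$,*
$$P\{Q(Z)\ge\ell\nu,\ \Sigma(Z)\le\nu\}\le e^{-\ell^2/2}.$$

**Proof** It is enough to show that $E\exp(Q-\Sigma^2/2)\le1$. One then multiplies $(c,B)$ by $\ell/\nu$ and uses Markov's inequality.

Diagonalizing $B$ reduces the claim to one dimension, with $B=b$. Let $D=1-2b+\frac43b^2$, which is positive. Gaussian integration gives
$$E\exp(Q-\Sigma^2/2)=\exp\Big\{-\frac{c^2}{6D}-\frac{\varphi(b)}2\Big\},\qquad\varphi(b)=\log D+2b+\tfrac23b^2.$$
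Since $\varphi(0)=0$ and $\varphi'(b)=16b^3/(9D)$, we have $\varphi\ge0$. ∎

### 6.3 Two auxiliary estimates

By (7), $N(z)=\|F_{y+z}-F_y\|_\infty$ is a seminorm that does not depend on $y$. It satisfies $N(z)\le C\|p_m\||z|$.

**Lemma 6.2** *If $Z_0$ is standard Gaussian on $H_0$, then $EN(Z_0)\le C\eta^3\|p_m\|$.*

**Proof** For $z\in H_0$, we have $F_{y+z}-F_y=\sum_{j\ge3}\partial_zp_m^{(j)}$. Fix $j\ge3$, and let $T$ be the tensor $\nabla^mp_m$ restricted to $V^{m-j}\times H^{j-1}\times H_0$. Then
$$\|\partial_zp_m^{(j)}\|_\infty\le\sup_{|x_i|\le1}T[x_1,\dots,x_{m-1},z].$$
Theorem 2 of Latała (2006) states that, for $r\ge2$,
$$E\sup_{|x_i|\le1}T[x_1,\dots,x_{m-1},Z_0]\le C\sum_{\mathcal P}r^{(|\mathcal P|+1-m)/2}\|T\|_{\mathcal P}.$$
The sum runs over partitions of the $m$ arguments. The norm $\|T\|_{\mathcal P}$ is the supremum of $T$ over products of tensors of unit Hilbert–Schmidt norm, one for each block.

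Every $\|T\|_{\mathcal P}$ is at most $C\|p_m\|$. If $|\mathcal P|\ge m-1$, then one of the $j\ge3$ arguments lying in $H$ forms a block by itself. In that case (6) gives $\|T\|_{\mathcal P}\le C\sqrt\tau\|p_m\|$. The sum is therefore at most $C(\sqrt{r\tau}+r^{-1/2})\|p_m\|$. Take $r=\tau^{-1/2}$. ∎

**Lemma 6.3** *Let $m\ge2$ be even. For $\alpha,\beta\ge0$ with $\alpha+\beta\le1$,*
$$\psi(\alpha,\beta):=(\alpha+\beta)^{m-1}+(m-1)\alpha^{m-2}(4-4\alpha-2\beta)\le4\alpha_*^{m-2}.$$

**Proof** For $m=2$, $\psi=4-3\alpha-\beta$. For $m\ge4$, convexity in $\beta$ leaves only the cases $\beta=0$ and $\beta=1-\alpha$.

The function $\psi(\alpha,0)$ has its maximum at $\alpha_*$, where it equals $4\alpha_*^{m-2}$. At the other endpoint,
$$\psi(\alpha,1-\alpha)\le1+2\Big(\frac{m-2}{m-1}\Big)^{m-2}\le\frac{17}9<4e^{-3/4}\le4\Big(1+\frac{3}{4(m-2)}\Big)^{-(m-2)}=4\alpha_*^{m-2}.$$
The strict inequality holds because $e^{3/4}<2.1171<36/17$. ∎

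### 6.4 Details for Theorem 2.2

**Proof of Lemma 2.1** We try two candidate witnesses. Write $Y=\theta+Z_0+Z_1$, with $Z_0\in H_0$ and $Z_1\perp H_0$.

The first candidate is $y=\theta+Z_0$, $s=\sigma(\theta)$, $F=F_\theta$. Outside an event of probability $\eta^2$, Chebyshev's inequality gives
$$|Z_1|\le K,\qquad|U(Y)-p(\theta)|\le Ks,\qquad\Gamma(Y)\le Ks.$$
By (15), we can choose $K_0$ so that these bounds imply $|Z_1|\le K_0$, $|U(y)-p(\theta)|<K_0s$ and $\Gamma(y)<K_0s$. Then (8) holds. By Lemma 6.2, (9) fails with probability at most $C\eta^2$.

For (10), note that $S_y^{(1)}=S_\theta^{(1)}+\partial_{Z_0}p_m^{(2)}$. Since $p_m^{(2)}$ has degree two in $x^H$, we have $E\|\partial_{Z_0}p_m^{(2)}\|^2\le2\|p_m^{(2)}\|^2$. Hence
$$EM^2\le\|F_\theta\|^2+\tfrac13\|S_\theta^{(1)}\|^2+\|p_m^{(2)}\|^2\le s^2.$$
By (6), $M$ is a $\sqrt\tau s$-Lipschitz function of $Z_0$. The Gaussian Poincaré inequality gives $\operatorname{Var}M\le\tau s^2$, so (10) fails with probability at most $\tau/\eta^2$. Altogether, $P_\theta(R^c)\le C\eta^2$.

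The second candidate is $y=Y$, $s=p(\theta)/(2t)$, $F=F_Y$. It is a witness whenever $|U(Y)-p(\theta)|<p(\theta)/2$ and $\Gamma(Y)<s$. Fourth moments therefore give $P_\theta(R^c)\le C(t\sigma/p)^4$.

The geometric mean of the two bounds yields $p^2P_\theta(R^c)\le C\eta t^2\sigma^2$, and $C\eta\le1$ for small $\eta$. ∎

**Proof of Lemma 2.2** Translate so that $\theta=0$. Put
$$A_0=\nabla^2p(0),\qquad\sigma_k^2=\sum_{j\ge k}\|p_{j,0}\|^2,$$
so that $\sigma_1=\sigma(0)$ and $\sigma_k=0$ for $k>m$. We take $\lambda$ large in terms of $m$ and $\eta$. In particular, a term $Ks\lambda^{k-1}$ can be absorbed into $\eta s\lambda^k$. Until $C_0$ is chosen in Step 4, we use only $t\ge\sqrt{\kappa_m}\lambda^{m-1}$.

*Step 1: non-negativity and Euler's identity.* Evaluating $p$ at distance $\eta$ from the origin, in the direction of $-\nabla p(0)$, gives
$$0\le p(0)-\eta|\nabla p(0)|+C\eta^2\sigma_1.$$
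Since $p(0)\le\eta^2\sigma_1$, it follows that
$$|\nabla p(0)|\le C\eta\sigma_1,\qquad\sigma_1\le2\sigma_2. \tag{18}$$

Call a point $g$ *regular* if
$$\|U_{k,g}-p_{k,0}\|\le K\sigma_{k+1}\quad(0\le k\le m),\qquad|\nabla U(g)-\nabla p(0)-A_0g|\le K\sigma_3.$$
By (16) and (17), a standard Gaussian point is regular with probability at least $0.9$, for a suitable constant. By (15) and Taylor expansion of $\nabla U$, a shift of length at most $K$ preserves regularity, with a larger constant.

Let $(y,s,F)$ be a witness, let $g$ be regular, and suppose that $h=y-g$ satisfies $|h|\le3\lambda$. We claim that
$$\lambda^{-m}\sigma_1\le s\le\lambda^m\sigma_1, \tag{19}$$
$$\|A_0-\nabla^2p_m(h)\|_{HS}\le Ks\lambda^{m-3}, \tag{20}$$
$$mU(y)\le S_y(h)+h^TA_0g+C\eta s\lambda^{m-1}. \tag{21}$$

From (8) and (15), $\|U_{k,g}\|\le Cs\lambda^{m-k}$ for $1\le k\le m$. The constant here does not involve $K_0$, because the highest power of $\lambda$ multiplies $\|p_m\|\le s$. Regularity and downward induction on $k$ then give $\sigma_k\le Cs\lambda^{m-k}$. By (18), also $\sigma_1\le Cs\lambda^{m-2}$. In the other direction, expansion at $g$ gives $ts<U(y)\le K\lambda^m\sigma_1$. These two bounds prove (19).

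Regularity gives $\|A_0-\nabla^2U(g)\|_{HS}\le K\sigma_3$. In the expansion
$$\nabla^2U(g)=\sum_{j\ge2}\nabla^2U_{j,y}(-h),$$
the term $j=m$ equals $\nabla^2p_m(h)$, since $m$ is even. The other terms have norm at most $Ks\lambda^{m-3}$. This proves (20).

Finally, apply Euler's identity to $U(g)=\sum_kU_{k,y}(-h)$. It gives
$$mU(g)+h\cdot\nabla U(g)=mU(y)-S_y(h)+\sum_{k=1}^{m-2}(m-k)U_{k,y}(-h).$$
Both $U(g)$ and the last sum are at most $Ks\lambda^{m-2}$ in absolute value. By (18) and regularity, $|\nabla U(g)-A_0g|\le C\eta s\lambda^{m-2}$. This proves (21).

*Step 2: division into cells.* Let $D_0$ be the set of regular points $g$ with $|g-g^{H_0}|\le K$ and $N(g^{H_0})\le\eta\|p_m\|$. By Lemma 6.2, we may arrange that $P_0(D_0)\ge1/2$. Discard the event $\operatorname{dist}(Y,D_0)>2\lambda$, which has probability at most $e^{-2\lambda^2}$.

To each remaining point $Y\in R$, attach a witness $(y,s,F)$ with $Y-y\perp H_0$ and $|Y-y|\le K_0$. Then (19) holds, and $y$ is within $N$-distance $\eta\|p_m\|$ of the Euclidean ball of radius $3\lambda$ about the origin.

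That ball can be covered by $\lambda^Ke^{C\eta\lambda^2}$ balls of $N$-radius $\eta\|p_m\|$. To see this, use the dual Sudakov inequality and Lemma 6.2 on $H_0$, and a volume bound on $H_0^\perp$. If $p_m=0$, one ball suffices.

Sort the points $Y$ by this covering and by $\lceil\log_2s\rceil$. There are at most $\lambda^Ke^{C\eta\lambda^2}$ classes. Choose one attached witness $(y_*,s_*,F_*)$ in each class. By (9) and (10), every witness attached to that class satisfies
$$s_*/2\le s\le2s_*,\qquad\|F-F_*\|_\infty\le C\eta s,\qquad\|F_*\|\le4s. \tag{22}$$

Consider the eigenvectors of $v\mapsto\|\partial_vF_*\|^2$ with eigenvalue above $\eta^2\|F_*\|^2$. Let $G$ consist of the vectors in $H_0$ orthogonal to all of them, and let $\Pi$ be the projection on $G$. Then
$$\dim G^\perp\le K,\qquad\|\partial_vF_*\|\le4\eta s|v|\quad(v\in G). \tag{23}$$
The dimension bound and Gaussian concentration imply
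$$P_0\{|Y-\Pi Y|\ge\rho-K_0-1\}\le e^{-\rho^2/2+K\lambda}\qquad(0\le\rho\le\lambda). \tag{24}$$

From each class, discard the event in (24) with $\rho=\lambda$. At the remaining points, $|y-\Pi y|\le\lambda$. Round $y-\Pi y$ to a point $\zeta$ of an $\eta$-net in the ball of radius $\lambda$ in $G^\perp$.

A *cell* is a class together with a value of $\zeta$. There are still at most $\lambda^Ke^{C\eta\lambda^2}$ cells. Within a cell, $G$, $\zeta$, $s_*$ and $F_*$ are fixed, and
$$x:=\Pi Y=\Pi y,\qquad|y-\zeta-x|\le\eta.$$
We shall cover each cell by measurable events, so the choice of witnesses need not be measurable.

*Step 3: reduction to one quadratic.* Fix a cell and define the non-random quantities
$$w=\zeta^V,\qquad A=\nabla^2p_m(w),\qquad B=\Pi A\Pi,\qquad c=\Pi\nabla S_\zeta(w).$$
By (13), $\|A\|_{HS}\le Cs\lambda^{m-2}$. Let $Q$ and $\Sigma$ be the functions of Lemma 6.1 on $G$.

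Put $u=(\nabla S_y(w))^H$, so that $S_y^{(1)}(w+v)=u\cdot v$ for $v\in H$. By (7), $\nabla S_y(w)=\nabla S_\zeta(w)+A(y-\zeta)$. Therefore
$$|\Pi u-c-Bx|\le C\eta s\lambda^{m-2}. \tag{25}$$

Let $D$ be the set of regular points $g'$ for which $g=\Pi g'$ satisfies
$$|g'-g|\le K,\qquad|Ag|\le C\|A\|_{HS},\qquad|(A_0-A)g|\le C\|A_0-A\|_{HS},$$
$$|g^TBg-\operatorname{tr}B|\le C\|B\|_{HS},\qquad(A\zeta-c)\cdot g\le0.$$
The last condition has probability at least $1/2$. For suitable constants, Chebyshev's inequality then gives $P_0(D)\ge1/4$.

Discard the event $\operatorname{dist}(Y,D)>2\lambda$, which has probability at most $e^{-\lambda^2}$. At every other point of the cell, we obtain a regular $g\in G$ with the displayed properties and with $|h|=|y-g|\le3\lambda$.

The vector $h$ is within $\eta$ of $w+(\zeta^H+x-g)$, and the term in parentheses lies in $H$. Integrating along that direction, and using (6) and (13), gives
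$$\|\nabla^2p_m(h)-A\|_{HS}\le C\eta s\lambda^{m-2}.$$
By (20), the same bound holds for $\|A_0-A\|_{HS}$.

Write $\approx$ for equality up to an error of at most $C\eta s\lambda^{m-1}$. The properties of $g$ now give
$$h^TA_0g\approx h^TAg\approx\zeta^TAg+(x-g)^TBg.$$
From (9), (22) and (23),
$$F_y(\zeta+x-g)\approx F_*(\zeta+x-g)\approx F_*(\zeta)\approx F(\zeta).$$
Together with (25), this shows that
$$S_y(h)\approx S_y(\zeta+x-g)\approx F(\zeta)+u\cdot\zeta^H+(c+Bx)\cdot(x-g).$$
On adding the two expressions, the terms $x^TBg$ cancel:
$$S_y(h)+h^TA_0g\approx F(\zeta)+u\cdot\zeta^H+c\cdot x+x^TBx-g^TBg+(A\zeta-c)\cdot g.$$
Hence (21) and the last two properties of $g$ yield
$$mU(y)\le F(\zeta)+u\cdot\zeta^H+Q(x)+C\eta s\lambda^{m-1}. \tag{26}$$

*Step 4: the constant.* Put
$$z=|\zeta^H|,\qquad\ell=(\lambda^2-|\zeta|^2)^{1/2},\qquad\omega=\frac{|w|^{m-2}}{\sqrt{(m-2)!}}.$$
For $v\in H$ we have $p_m^{(2)}(w+v)=\frac12v^TAv$. So (14) gives
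$$|u|\le\omega\|S_y^{(1)}\|,\qquad\|B\|_{HS}^2\le2\omega^2\|p_m^{(2)}\|^2. \tag{27}$$
Since $F^{(1)}=0$, the bounds (13) and (14) and Cauchy–Schwarz also give
$$F(\zeta)^2\le\|F\|^2\sum_{j\ne1}\frac{|w|^{2(m-1-j)}z^{2j}}{(m-1-j)!\,j!}=\|F\|^2\Big\{\frac{|\zeta|^{2m-2}}{(m-1)!}-\omega^2z^2\Big\}. \tag{28}$$

Let $\nu$ be the least positive integer multiple of $\eta s_*\lambda^{m-2}$ that is at least $\Sigma(x)$. By (8), (25) and (27), $\nu$ takes at most $K$ values on the cell.

Since $\zeta^H\perp G$, we have $u\cdot\zeta^H\le z|u-\Pi u|$. By (25), and up to an error $C\eta s\lambda^{m-1}$, the quantity $u\cdot\zeta^H+\ell\nu$ is therefore at most
$$\begin{aligned}
z|u-\Pi u|+\ell\big(\tfrac43|\Pi u|^2+\tfrac23\|B\|_{HS}^2\big)^{1/2}
&\le(3z^2+4\ell^2)^{1/2}\big(\tfrac13|u|^2+\tfrac16\|B\|_{HS}^2\big)^{1/2}\\
&\le\omega(3z^2+4\ell^2)^{1/2}\big(\tfrac13\|S_y^{(1)}\|^2+\tfrac13\|p_m^{(2)}\|^2\big)^{1/2}.
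\end{aligned}$$
Combine this with (28), using Cauchy–Schwarz once more:
$$F(\zeta)+u\cdot\zeta^H+\ell\nu\le M\Big\{\frac{|\zeta|^{2m-2}}{(m-1)!}+\omega^2(2z^2+4\ell^2)\Big\}^{1/2}+C\eta s\lambda^{m-1}.$$
The expression in braces equals
$$\frac{\lambda^{2m-2}}{(m-1)!}\,\psi\Big(\frac{|w|^2}{\lambda^2},\frac{z^2}{\lambda^2}\Big),$$
which is at most $m^2\kappa_m\lambda^{2m-2}$ by Lemma 6.3.

If $Q(x)<\ell\nu$, then (26) and (10) imply $U(y)\le(\sqrt{\kappa_m}+C\eta)s\lambda^{m-1}$. Choose $C_0$ at least as large as this last $C$, so that the inequality contradicts (8). Every point of the cell that has not been discarded must then satisfy
$$Q(\Pi Y)\ge\ell\nu,\qquad\Sigma(\Pi Y)\le\nu,\qquad|Y-\Pi Y|\ge|\zeta|-K_0-1$$
for one of at most $K$ values of $\nu$.

The vectors $\Pi Y$ and $Y-\Pi Y$ are independent. By Lemma 6.1 and (24), these events have total probability at most
$$Ke^{-\ell^2/2}\,e^{-|\zeta|^2/2+K\lambda}=Ke^{-\lambda^2/2+K\lambda}.$$
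Each discarded event obeys the same bound. Summing over cells,
$$P_0(R)\le\lambda^K\exp\{-\lambda^2/2+C\eta\lambda^2+K\lambda\}.$$
This proves the lemma for $\lambda\ge K$. ∎

**Proof of Proposition 5.2** Repeat the proof of Theorem 2.2 with $V=\mathbb R^n$ and $H=H_0=G=\{0\}$, allowing $K$ to depend on $n$. Then $u=0$ and $Q=0$. By (10) and (13), inequality (26) becomes
$$mU(y)\le\big\{((m-1)!)^{-1/2}+C\eta\big\}s\lambda^{m-1}.$$
With $t=\{(m\cdot m!)^{-1/2}+C_0\eta\}\lambda^{m-1}$, the set $R$ is therefore contained in the discarded events. Lemma 2.2 and Theorem 2.2 follow with $1/(m\cdot m!)$ in place of $\kappa_m$.

For the lower bound, take
$$p(\theta)=\frac{m-1}{m\lambda}\,\theta_1^m-\theta_1^{m-1}+\frac{\lambda^{m-1}}m.$$
Its derivative in $\theta_1$ is $(m-1)\theta_1^{m-2}(\theta_1/\lambda-1)$, so its minimum is $0$, attained at $\theta_1=\lambda$. Apply Lemma 3.1 with $\theta_0=(\lambda,0,\dots,0)$ and the point mass at the origin. There $\mu=\lambda^{m-1}/m$ and $\bar\sigma^2\to(m-1)!$. ∎
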